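\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,braket,hyperref}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Quantum Conditional Value-at-Risk Optimization with Circuits of\\
Query Depth Three, and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional Value-at-Risk (CVaR) averages a portfolio's loss over the worst fraction $p=1-\alpha$ of scenarios. Skarlatos and Konofaos state bounds of $O(d/\epsilon)$ quantum queries for a CVaR subgradient and $\tO(d/\epsilon^3)$ for CVaR minimization, using circuits whose depth grows like $1/\epsilon$. We solve both problems with $\tO(\sqrt d/(p\epsilon))$ queries, using circuits with only three layers of parallel queries. The entire minimization takes $O(\log\log(1/\epsilon))$ layers. More generally, if each circuit may contain $D\ge3$ layers and $S\ge D$ queries, we show that both problems have query complexity
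\[
\widetilde\Theta\Big(\min\Big\{\frac{\tau}{\epsilon^2},\ \frac{\tau\sqrt d}{\epsilon}+\frac{\tau^2d}{S\epsilon^2}\Big\}\Big),
\qquad \tau=\frac1{\sqrt p}+\frac1{pD}.
\]
Thus depth is needed only to reach rare scenarios, and the quadratic gain in accuracy can be had from width alone. The algorithms allow convex nonlinear losses and assume no density. The lower bound answers a question of Skarlatos and Konofaos.
\end{abstract}

\section{Introduction}

Institutions that are exposed to rare, severe losses commonly measure risk by the \emph{Conditional Value-at-Risk} (CVaR), the mean loss over a tail of probability $p=1-\alpha$. Rockafellar and Uryasev~\cite{RU00,RU02} showed that minimizing it over portfolios of $d$ assets is a convex problem. When returns come from a simulator, the main expense is generating scenarios. Monte Carlo pays a factor $1/\epsilon^2$ for accuracy $\epsilon$, and a factor $1/p$ because most scenarios miss the tail.

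Amplitude estimation~\cite{BHMT,Mon} reduces both factors. Woerner and Egger~\cite{WE} applied it to risk analysis, and Jannapureddy and Tseng~\cite{JT} showed that one CVaR value costs $\widetilde\Theta(1/(\epsilon\sqrt p))$ queries. Skarlatos and Konofaos~\cite{SK} considered optimization. For fixed $\alpha$ and bounded loss density, they state that a subgradient costs $O(d/\epsilon)$ queries and an $\epsilon$-optimal portfolio $\tO(d/\epsilon^3)$, and they ask for a matching lower bound for subgradients.\footnote{Their proof spends $O(\sqrt d/\epsilon)$ queries on each of $d$ coordinates, which totals $O(d^{3/2}/\epsilon)$. We compare with the stronger bounds that they state.}

General methods already improve these rates for fixed $\alpha$. Cornelissen, Hamoudi and Jerbi~\cite{CHJ} estimate the mean of a bounded vector with $\tO(\sqrt d/\epsilon)$ queries. For nonsmooth stochastic convex optimization, Sidford and Zhang~\cite{SZ} obtained $\tO(\min\{d^{3/2}/\epsilon,d^{5/8}/\epsilon^{3/2}\})$ queries, with a lower bound of order $\min\{\sqrt d/\epsilon,1/\epsilon^2\}$. Marsden, O'Carroll, Sidford and Zhang~\cite{MOSZ} improved the first term to $\tO(d/\epsilon)$.

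All of these algorithms use long coherent sequences of queries. For a single amplitude there are two known remedies. One can run shorter circuits more often~\cite{GT,EK}; see~\cite{AGK} for bounds on such hybrid algorithms. One can also entangle parallel copies~\cite{KOS}, and in this way Oshio, Wada and Yamamoto~\cite{OWY} reached $\tO(1/\epsilon)$ queries at depth $O(\log(1/\epsilon))$. On the other hand, searching for a rare event parallelizes poorly~\cite{Zalka}. CVaR optimization involves estimation, search and iteration together, so these results do not determine how much depth it needs.

We determine the tradeoff between queries, circuit depth and circuit size, up to logarithmic factors. There are three ingredients. The first is a multivariate mean estimator that attains the rate of~\cite{CHJ} for bounded vectors at query depth three; even for $d=1$ this improves the logarithmic query depth of~\cite{OWY}. The second is a minimization method that calls this estimator only $O(\log\log(1/\epsilon))$ times. The third is a lower bound that is tight in $d$, $p$, $\epsilon$, depth and size simultaneously.

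\section{Main Propositions}\label{sec:main}

The feasible set $\mathcal W$ is a compact convex subset of the Euclidean unit ball of $\mathbb R^d$. The loss $L(w,r)$ is a known function, convex in $w$, with $|L|\le1$ and a chosen subgradient satisfying $\|\nabla L\|_2\le1$. After rescaling, this covers the loss $-w^\top r$ with bounded returns used in~\cite{SK}. We take $p=1-\alpha\le1/2$ and $\epsilon\le1/2$. As in~\cite{SK}, the return distribution $\mathcal D$ lives on a finite set and is given by a black-box unitary with
\[
U_{\mathcal D}\ket0=\sum_r\sqrt{\Pr(r)}\,\ket r .
\]
A \emph{query} is a controlled use of $U_{\mathcal D}$ or its inverse.

A \emph{$(D,S)$-algorithm} runs a sequence of circuits. Each is chosen classically from the earlier outcomes and is measured completely at its end. A circuit has at most $D$ layers of parallel queries and at most $S$ queries in all, with arbitrary gates between the layers. For $3\le D\le S\le\infty$, put
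\begin{equation}\label{eq:Q}
\tau=\frac1{\sqrt p}+\frac1{pD},\qquad
Q=\min\Big\{\frac{\tau}{\epsilon^2},\ \frac{\tau\sqrt d}{\epsilon}+\frac{\tau^2d}{S\epsilon^2}\Big\}.
\end{equation}
The notation $\tO$ hides powers of $\Gamma=\log(2d/(p\epsilon\eta))$, where $\eta$ is the failure probability. Appendix~\ref{app:prelim} defines the Rockafellar--Uryasev subgradient $g(w)$ and the \emph{upper sets} for $w$, which are tail events with ties broken at random.

\begin{proposition}[Threshold error without a density]\label{prop:bias}
Every upper set $B$ for $w$ satisfies
\[
\big\|p^{-1}\E[\one_B\nabla L(w,r)]-g(w)\big\|_2\le|\Pr(B)-p|/p .
\]
See Appendix~\ref{app:bias} for the proof.
\end{proposition}

\begin{proposition}[Subgradients at every depth]\label{prop:grad}
There is a $(D,S)$-algorithm that, given $w$, makes $\tO(Q)$ queries and returns $\hat g$ with $\|\hat g-g(w)\|_2\le\epsilon$ with probability at least $1-\eta$. For $D=3$ and $S=\infty$, it makes $\tO(\sqrt d/(p\epsilon))$ queries, arranged in seven layers in total. See Appendix~\ref{app:grad} for the proof.
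\end{proposition}

\begin{proposition}[Minimization at the cost of one subgradient]\label{prop:opt}
There is a $(D,S)$-algorithm that makes $\tO(Q)$ queries and returns $\hat w\in\mathcal W$ with
\[
\E[\CVaR_\alpha(\hat w)]-\min_{w\in\mathcal W}\CVaR_\alpha(w)\le\epsilon .
\]
For $D=3$ and $S=\infty$, it makes $\tO(\sqrt d/(p\epsilon))$ queries, arranged in $O(\log\log(8/\epsilon))$ layers in total. See Appendix~\ref{app:opt} for the proof.
\end{proposition}

\begin{proposition}[Optimality]\label{prop:lower}
Let $d\ge3$ and $\epsilon\le1/128$. Suppose a $(D,S)$-algorithm meets the accuracy guarantee of Proposition~\ref{prop:grad} with $\eta=1/3$, or that of Proposition~\ref{prop:opt}, using at most $T$ queries on every instance. Then $T=\Omega(Q)$, with an absolute constant. This holds already for linear losses. See Appendix~\ref{app:lower} for the proof.
\end{proposition}

\section{A Shallow Quantum CVaR Oracle}

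The oracle amplifies the tail as far as the depth allows, and then estimates a tail mean with parallel copies of a short circuit. Below, $C$ and $c$ denote sufficiently large and sufficiently small absolute constants. A quantity is \emph{negligible} if it is at most $e^{-C\Gamma}$. Lemmas~\ref{lem:sample}, \ref{lem:tail} and~\ref{lem:var} describe $(D,S)$-algorithms that fail with negligible probability. All lemmas are proved in Appendix~\ref{app:proofs}.

\subsection{Registers and Tail Amplification}\label{sec:amp}

A scenario $\omega\in\Omega$ consists of a return vector $r$ and a uniformly random tie-breaker. Let $B\subseteq\Omega$ be a known set with a known bound $\Pr(B)\le q$, where $q\in[p,1]$. One query prepares $\omega$ together with a flag for $B$.

We raise the probability of the flag by linear amplitude amplification~\cite[Theorem~30]{GSLW}, in the following form. If a circuit has flagged amplitude $a$, and $K>1$ satisfies $Ka\le1/2$, then $O(K\log(K/\delta))$ uses of the circuit and its inverse prepare the same flagged state with amplitude $Ka(1\pm\delta)$. Set
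\[
K=\max\{1,\min\{p^{-1/2},D/(C\Gamma)\}\},\qquad K_q=\max\{1,\min\{K,1/(2\sqrt q)\}\}.
\]
Let $V$ be the circuit amplified by the factor $K_q$, with $\delta$ negligible. If $K_q=1$, let $V$ be the one-query circuit itself. Then $V$ makes $O(K_q\Gamma)$ queries, and never more than $D/3$. Moreover,
\begin{equation}\label{eq:price}
K_q^2q\le1,\qquad K_q\le\tau,\qquad \frac1{K_qq}\le\max\Big\{\frac1{Kq},\frac2{\sqrt q}\Big\}=O(\Gamma\tau).
\end{equation}

\begin{lemma}[Tail samples]\label{lem:sample}
Let $\bar q=C\Gamma q$. With $\tO(\tau)$ queries one can output each $\omega\in B$ with probability $\Pr(\omega)/\bar q$, and a symbol $\bot$ otherwise, up to negligible error in total variation.
\end{lemma}

\subsection{Payloads and a Three-Layer Phase Gadget}

Let $y\in[-1,1]$ be a function of the basis states of $V$'s register, with mean $a$ in the state $V\ket0$. Append a payload qubit and put $\ket\Psi=V\ket0\ket0$. Let $R_y$ act on the payload, controlled by the register, as
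\[
R_y=\begin{pmatrix}y&\sqrt{1-y^2}\\ \sqrt{1-y^2}&-y\end{pmatrix},
\qquad\text{and put}\qquad P_y=\frac{I+iR_y}{\sqrt2}.
\]
Then $\bra\Psi R_y\ket\Psi=a$, the operator $P_y$ is unitary, and $P_y^2=iR_y$. The state
\[
\ket{\Psi_y}=P_y\,(2\ket\Psi\!\bra\Psi-I)\,P_y\ket\Psi
\]
is prepared by the three calls $V,V^\dagger,V$, and
\[
\braket{\Psi|\Psi_y}=(1+ia)^2-ia=1+ia-a^2 .
\]
This number has modulus at most one and lies within $2a^2$ of $e^{ia}$. Its $J$th power therefore lies within $2Ja^2$ of $e^{iJa}$, which gives
\begin{equation}\label{eq:gadget}
\big\|\ket{\Psi_y}^{\otimes J}-e^{iJa}\ket\Psi^{\otimes J}\big\|^2\le4Ja^2 .
\end{equation}
So $J$ parallel copies apply the phase $Ja$ accurately once $|a|\ll J^{-1/2}$. About $J$ ordinary samples suffice to center the payload to that accuracy.

\subsection{Mean Estimation and Accuracy}

As in~\cite{CHJ}, we apply phases over a grid of directions and decode them by Jordan's Fourier method~\cite{Jordan}. Centering before a complex-phase Grover step appears in~\cite{KO}, and random Fourier offsets appear in~\cite{vACGN}. The new point is that~\eqref{eq:gadget} replaces the long sequence of queries.

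\begin{lemma}[Mean estimation at depth three]\label{lem:mean}
Suppose measuring $V\ket0$ determines $Y\in\mathbb R^m$ with $\|Y\|_2\le1$. Let $N\ge1$ be an integer, $\beta\in(0,1]$, and $\Gamma'=\log(2mN/(\beta\eta'))$. With probability $1-\eta'$, one can estimate $\E Y$ to $\ell_\infty$ error $\beta/N$ from $O(N\Gamma'/\beta^2)$ samples of $Y$ followed by $O(\Gamma'/\beta^2)$ independent circuits. Each circuit has three layers of $O(N\sqrt{\Gamma'})$ parallel calls to $V^{\pm1}$.
\end{lemma}

\begin{lemma}[Tail means]\label{lem:tail}
Let $B,q$ be as in Section~\ref{sec:amp}, let $X:\Omega\to\mathbb R^m$ satisfy $\|X\|_2\le1$, and let $\zeta\in(0,1]$ with $\log(m/\zeta)=O(\Gamma)$. Then $\E[\one_BX]$ can be estimated
\begin{enumerate}
\item[(a)] to $\ell_2$ error $q\zeta$ with $\tO(\tau/\zeta^2)$ queries;
\item[(b)] to $\ell_\infty$ error $q\zeta$ with $\tO(\tau/\zeta+\tau^2/(S\zeta^2))$ queries.
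\end{enumerate}
\end{lemma}

\subsection{Locating the VaR Threshold}

By Proposition~\ref{prop:bias}, only the probability of the selected tail matters. We locate that tail in two stages.

\begin{lemma}[Thresholds]\label{lem:var}
Given $w$, one can find
\begin{enumerate}
\item[(a)] an upper set of probability in $[p,8p]$, with $\tO(\tau)$ queries;
\item[(b)] an upper set of probability within $\epsilon p/2$ of $p$, with $\tO(\tau/\epsilon)$ queries and one call to either part of Lemma~\ref{lem:tail} with $1/\zeta=\tO(1/\epsilon)$.
\end{enumerate}
\end{lemma}

The subgradient oracle takes $B$ from part (b) and estimates $p^{-1}\E[\one_B\nabla L]$ by Lemma~\ref{lem:tail}.

\subsection{From the Oracle to an Optimal Portfolio}

Calling the oracle at every descent step would be too costly. Following SVRG~\cite{JZ}, we estimate one slope per epoch and correct it with single tail samples. The usual analysis needs smoothness, including the versions based on online learning~\cite{CB} and those with doubly logarithmically many epochs~\cite{SJM}. The next lemma takes its place.

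\begin{lemma}[A self-bounding regret inequality]\label{lem:regret}
Let $\mathcal X\subset\mathbb R^m$ be compact and convex, with $\|x\|_2^2\le2$ on $\mathcal X$. Fix $n$, $\kappa\in(0,1]$ and $\hat g$ with $\|\hat g\|_2\le H$. One can choose $x_t\in\mathcal X$ from $v_1,\dots,v_{t-1}$ so that, whenever all $\|v_t\|_2\le H$, every $x\in\mathcal X$ satisfies
\[
\sum_{t=1}^n\ip{\hat g+v_t}{x_t-x}\le\kappa\sum_{t=1}^n\ip{v_t}{x-x_t}_++\frac{CH\sqrt m\log(2n)}{\kappa}.
\]
\end{lemma}

The rule is continuous exponential weights~\cite{HAK} with an optimistic term~\cite{RS}. Its surrogate loss resembles that of MetaGrad~\cite{vEK}, with a positive part in place of a square. Its Gaussian prior is scaled as in the regularized exponential mechanism~\cite{GLL}.

\section{Results and Analysis}

Our results are theoretical, and we report no experiments. Table~\ref{tab} compares the rates for fixed $\alpha$.

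\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & Subgradient & Minimization & Query depth of a circuit\\
\midrule
Stated in \cite{SK} & $d/\epsilon$ & $d/\epsilon^3$ & polynomial in $1/\epsilon$\\
General methods \cite{CHJ,MOSZ} & $\sqrt d/\epsilon$ & $d/\epsilon$ & polynomial in $1/\epsilon$\\
Propositions~\ref{prop:grad}--\ref{prop:lower} (tight) & $\sqrt d/\epsilon$ & $\sqrt d/\epsilon$ & $3$\\
\bottomrule
\end{tabular}
\caption{Queries for fixed $\alpha$ and $d\le1/\epsilon^2$, omitting logarithms.}\label{tab}
\end{table}

Formula~\eqref{eq:Q} separates the roles of depth and size. Depth enters only through $\tau$, the price of one tail scenario. This price falls from order $1/p$ at $D=3$ to order $1/\sqrt p$ at $D=1/\sqrt p$, and then stops falling. In particular, the unrestricted complexity of both problems is
\[
\widetilde\Theta\big(p^{-1/2}\min\{\sqrt d/\epsilon,\,1/\epsilon^2\}\big).
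\]
Size controls the gain in accuracy. For $S\le d\tau$, no algorithm beats averaging tail samples by more than logarithmic factors. Beyond that point, and for $d\le1/\epsilon^2$, the cost falls like $1/S$ until $S$ reaches $\tau\sqrt d/\epsilon$.

\section{Future Work}

\subsection{Total depth}
We do not know whether $\log\log(1/\epsilon)$ layers in total are necessary for query-optimal minimization. Also, when the tail is amplified, our minimizer requests its samples adaptively. The best tradeoff between queries and \emph{total} depth as $p\to0$ therefore remains open.

\subsection{Noise and special feasible sets}
We assume noiseless circuits, and shallow entangled circuits need not tolerate noise. Our lower bound for minimization uses a Euclidean ball, so particular sets such as the simplex may admit better rates.

\appendix

\section{Preliminaries}\label{app:prelim}

\paragraph{CVaR and its subgradient.}
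Fix $w$. For $q\in[0,1]$ and a return vector $r$ of positive probability with loss $l=L(w,r)$, let
\[
\pi_q(r)=\min\Big\{1,\frac{(q-\Pr[L>l])_+}{\Pr[L=l]}\Big\}.
\]
This weight selects the worst fraction $q$ of outcomes. It is nondecreasing in $q$, and $\E\pi_q=q$. By~\cite{RU02},
\begin{equation}\label{eq:RU}
\CVaR_\alpha(w)=p^{-1}\E[\pi_pL(w,r)]=\min_{z\in[-1,1]}\big\{z+p^{-1}\E(L(w,r)-z)_+\big\}.
\end{equation}
We define $g(w)=p^{-1}\E[\pi_p\nabla L(w,r)]$. It is a subgradient, because $\pi_p$ maximizes $\E[\pi L]$ among weights $\pi\in[0,1]$ of mean $p$. It equals the vector $\E[\nabla L\mid L\ge\VaR_\alpha]$ of~\cite{SK} whenever the conditioning event has probability $p$.

\paragraph{Upper sets.}
The tie-breaker in $\omega$ is independent of $r$, and each of its values has negligible probability. Order scenarios by loss and then by tie-breaker. An \emph{upper set} for $w$ consists of all scenarios at or above a given position. Every position has negligible probability, and an upper set $B$ satisfies $\Pr[B\mid r]=\pi_{\Pr(B)}(r)$.

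\paragraph{Probabilistic facts.}
Besides the Hoeffding and Dvoretzky--Kiefer--Wolfowitz inequalities, we use the following.
\begin{enumerate}
\item[(F1)] If $x$ has density proportional to $e^{-m\|x\|^2/2-\Phi(x)}$ on a convex set, with $\Phi$ convex, then $\mathrm{Var}\ip vx\le\|v\|_2^2/m$~\cite{BL}.
\item[(F2)] An affine function $Z$ of a log-concave vector satisfies $\E|Z|^j\le j!\,(C_0\E|Z|)^j$ for all integers $j\ge1$, with $C_0$ absolute~\cite{Borell}.
\item[(F3)] In a product of $n$ probability spaces, the points at Hamming distance at least $t$ from a set of probability at least $1/2$ have probability at most $2e^{-t^2/(2n)}$~\cite{McD}.
\item[(F4)] The average of $O(\delta^{-2}\log(2/\eta'))$ i.i.d.\ vectors of norm at most one lies within $\delta$ of their mean in $\ell_2$, with probability $1-\eta'$. This follows from the bounded differences inequality~\cite{McD}.
\end{enumerate}

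\section{Proofs of the Main Propositions}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:bias} (Threshold error)}\label{app:bias}

Let $q=\Pr(B)$. The vector to be bounded is $p^{-1}\E[(\pi_q-\pi_p)\nabla L]$. Since $\pi_q-\pi_p$ has constant sign, $\E|\pi_q-\pi_p|=|q-p|$. \qed

\subsection{Proof of Proposition~\ref{prop:grad} (Subgradients)}\label{app:grad}

\paragraph{Step 1: Tail samples (Lemma~\ref{lem:sample}).}
Run and measure $V$ a total of $n=\lceil1/(K_q^2q)\rceil$ times. By~\eqref{eq:price} this costs $\tO(\tau)$ queries. Let $Z$ count the flagged outcomes. Given $Z$, these are independent draws from $\Pr(\cdot\mid B)$. Return the first with probability $\min\{1,Z/(nK_q^2\bar q)\}$, and otherwise return $\bot$.

Up to negligible error, $Z$ is binomial with mean $nK_q^2\Pr(B)\le2$. Without the minimum, the acceptance probability would therefore be $\Pr(B)/\bar q$. Since $nK_q^2\bar q\ge C\Gamma$, the minimum changes it by at most $\E(Z-C\Gamma)_+\le e^{-C\Gamma}\E e^Z$, which is negligible.

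\paragraph{Step 2: The phase state (Lemma~\ref{lem:mean}).}
Put $\delta=\beta/(100\sqrt N)$. By (F4), with probability $1-\eta'/2$ the sample mean $\hat\mu$ is such that $\nu=\E Y-\hat\mu$ has $\|\nu\|_2\le\delta$. Condition on this event. Let $J=\lceil CN\sqrt{\Gamma'}\rceil$.

For $u$ in the grid $\{-\frac{N-1}2,\dots,\frac{N-1}2\}^m$ of unit spacing, let $y_u$ be $\ip u{Y-\hat\mu}/J$ clipped to $[-1,1]$, and let $a_u=\E y_u$. Three layers of calls prepare
\[
N^{-m/2}\sum_u\ket u\ket{\Psi_{y_u}}^{\otimes J},
\quad\text{which we compare with}\quad
N^{-m/2}\sum_ue^{i\ip u\nu}\ket u\ket\Psi^{\otimes J}.
\]
Fix $Y$ and let $u$ be uniform. Since $\|Y-\hat\mu\|_2\le2$, Hoeffding's inequality shows that clipping occurs with probability at most $2e^{-J^2/(2N^2)}$. Also $|\ip u{Y-\hat\mu}|\le N\sqrt m$. Hence
\[
\E_u(Ja_u-\ip u\nu)^2\le2mN^2e^{-J^2/(2N^2)}\le(\beta/300)^2 .
\]
Moreover $\E_u\ip u\nu^2\le N^2\delta^2/12$. By~\eqref{eq:gadget} and $J\ge N$, the two states are at distance at most
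\[
\frac2{\sqrt J}\Big(\frac{N\delta}{\sqrt{12}}+\frac\beta{300}\Big)+\frac\beta{300}\le\frac\beta{50}.
\]

\paragraph{Step 3: Decoding (Lemma~\ref{lem:mean}).}
Draw $o$ uniformly from $[0,2\pi)^m$, apply the phase $e^{-i\ip uo}$, and measure each coordinate of $u$ in the Fourier basis. On outcome $l_j$, report $\varphi_j=o_j+2\pi l_j/N$ reduced to $(-\pi,\pi]$. For the ideal state, $\varphi_j$ has density $F_N(\varphi_j-\nu_j)$, where
\[
F_N(t)=\frac{\sin^2(Nt/2)}{2\pi N\sin^2(t/2)} .
\]
This function is even. It is at least $N/7$ for $|t|\le1/N$, and at most $1$ within distance $\delta$ of $\pm\pi$. So, for the actual state, each of the events $\varphi_j\le\nu_j+\beta/N$ and $\varphi_j\ge\nu_j-\beta/N$ has probability at least
\[
\tfrac12+\tfrac\beta7-\delta-\tfrac\beta{50}\ge\tfrac12+\tfrac\beta{10}.
\]
By Hoeffding's inequality and a union bound, the coordinatewise median of $O(\Gamma'/\beta^2)$ runs is within $\beta/N$ of $\nu$ in $\ell_\infty$ with probability $1-\eta'/2$. Adding $\hat\mu$ proves the lemma.

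\paragraph{Step 4: Tail means (Lemma~\ref{lem:tail}).}
For (a), average $\bar qX(\omega)$ over $\tO(1/\zeta^2)$ outputs of Lemma~\ref{lem:sample}, counting $\bot$ as zero, and apply (F4).

For (b), let $Y=X(\omega)$ when $V$ raises its flag and $Y=0$ otherwise. Up to negligible error, $\E Y=K_q^2\E[\one_BX]$. It therefore suffices to estimate $\E Y$ to $\ell_\infty$ error $\zeta'=K_q^2q\zeta/2\le1/2$. The circuits of Lemma~\ref{lem:mean} have query depth at most $D$. They contain at most $S$ queries if $N\le N_S=\lfloor S/(CK_q\Gamma^{3/2})\rfloor$.

If $N_S=0$, then $S=\tO(\tau)$ and (a) already gives the claim. Otherwise take $N=\min\{\lfloor1/\zeta'\rfloor,N_S\}$ and $\beta=N\zeta'$. The number of queries is
\[
\tO\Big(\frac{K_q}{N\zeta'^2}\Big)=\tO\Big(\frac{K_q}{\zeta'}+\frac{K_q^2}{S\zeta'^2}\Big),
\]
and $K_q/\zeta'=\tO(\tau/\zeta)$ by~\eqref{eq:price}.

\paragraph{Step 5: Thresholds (Lemma~\ref{lem:var}).}
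For (a), start from $\Omega$ and halve the current upper set $j_*=\lfloor\log_2(1/p)\rfloor-1$ times. Each halving cuts at the empirical median of $O(\Gamma^3)$ conditional samples. By the Dvoretzky--Kiefer--Wolfowitz inequality, it multiplies the probability by $\frac12(1\pm\frac1{4j_*})$. After $j$ halvings the probability thus lies in $[2^{-j-1},2^{1-j}]$. Lemma~\ref{lem:sample} with $q=\min\{1,2^{1-j}\}$ then yields a conditional sample with probability $\Omega(1/\Gamma)$, so each halving costs $\tO(\tau)$. The final set $B$ has probability in $[p,8p]$.

For (b), draw $O(\Gamma/\epsilon)$ conditional samples from $B$. They define a chain of upper sets $\emptyset=B_0\subseteq\dots\subseteq B_n=B$. Except with negligible probability, consecutive sets differ in probability by at most $\epsilon p/8$. Group the cells $B_i\setminus B_{i-1}$ into $O(n)$ dyadic blocks, and let $l=1+\lceil\log_2n\rceil$. Every scenario lies in at most $l$ blocks, and every $B_i$ is a disjoint union of at most $l$ blocks.

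Apply Lemma~\ref{lem:tail} to the vector of block indicators divided by $\sqrt l$, with $q=\min\{1,8p\}$ and $\zeta=\epsilon/(64l^{3/2})$. This gives every $\Pr(B_i)$ to within $\epsilon p/8$. The set whose estimate is closest to $p$ has probability within $3\epsilon p/8$ of $p$.

\paragraph{Conclusion.}
Let $B$ be the set from Lemma~\ref{lem:var}(b), and let $q=\min\{1,8p\}$. Estimate $p^{-1}\E[\one_B\nabla L]$ by Lemma~\ref{lem:tail}(a) with $\zeta=\epsilon/16$, or by Lemma~\ref{lem:tail}(b) with $\zeta=\epsilon/(16\sqrt d)$. The $\ell_2$ error is at most $\epsilon/2$, and Proposition~\ref{prop:bias} adds at most $\epsilon/2$. Using the same part of Lemma~\ref{lem:tail} in both calls gives the two terms of the minimum in~\eqref{eq:Q}.

If $D=3$, then $K=1$ and measuring $V\ket0$ is a plain draw from $\mathcal D$, whose flag can be computed afterwards. All such draws can be made in one initial layer. Each of the two calls to Lemma~\ref{lem:tail}(b) adds three layers. \qed

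\subsection{Proof of Proposition~\ref{prop:opt} (Minimization)}\label{app:opt}

\paragraph{Step 1: The online rule (Lemma~\ref{lem:regret}).}
Let $\xi=c\kappa\sqrt m/H$, and define
\[
\phi_t(x)=\ip{\hat g+v_t}{x-x_t}+\kappa\ip{v_t}{x-x_t}_+,\qquad
\Phi_t(x)=\frac m2\|x\|_2^2+\xi\sum_{s\le t}\phi_s(x),\qquad I_t=\int_{\mathcal X}e^{-\Phi_t}.
\]
Volumes are taken in the affine hull of $\mathcal X$. Let $\mu_t$ have density proportional to $e^{-\Phi_{t-1}(x)-\xi\ip{\hat g}x}$ on $\mathcal X$, and let $x_t$ be its mean.

We claim that $I_t\le I_{t-1}$. With $Z=\xi\ip{v_t}{x-x_t}$,
\[
\frac{I_t}{I_{t-1}}=\frac{\E_{\mu_t}e^{-Z-\kappa Z_+}}{\E_{\mu_t}e^{\xi\ip{\hat g}{x-x_t}}}.
\]
The denominator is at least $1$ by Jensen's inequality. Put $\sigma=\E|Z|$. Then $\E Z=0$ and $\E Z_+=\sigma/2$, and (F1) gives $\sigma\le c\kappa$. Using $e^{-y}\le1-y+\frac12y^2e^{|y|}$ and then (F2), the numerator is at most
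\[
1-\frac{\kappa\sigma}2+2\E[Z^2e^{2|Z|}]\le1-\frac{\kappa\sigma}2+\frac{4(C_0\sigma)^2}{(1-2C_0\sigma)^3}\le1
\]
for small enough $c$. This proves the claim, so $I_n\le I_0\le\mathrm{vol}(\mathcal X)$.

Each $\phi_t$ is $3H$-Lipschitz, and $\mathcal X$ has diameter less than $3$. Integrating over $x+(\mathcal X-x)/n$ therefore gives
\[
I_n\ge n^{-m}\,\mathrm{vol}(\mathcal X)\exp\Big(-m-9\xi H-\xi\sum_t\phi_t(x)\Big).
\]
Hence $-\sum_t\phi_t(x)\le m(1+\log n)/\xi+9H$, which proves the lemma.

\paragraph{Step 2: Affine lower models.}
Let $m=d+1$ and $\mathcal X=\mathcal W\times[-1,1]$. For $x=(w,z)$ put
\[
f_\omega(x)=(L(w,r)-z)_+,\qquad f'_\omega(x)=\one\{L(w,r)>z\}\,(\nabla L(w,r),-1).
\]
Let $x^\star$ minimize $z+p^{-1}\E f_\omega(x)$ over $\mathcal X$. By~\eqref{eq:RU}, the minimum is $\OPT=\min_{\mathcal W}\CVaR_\alpha$.

An \emph{anchor} is a pair $(y,A)$ with $y\in\mathcal X$ and $A\subseteq\Omega$. It defines the affine functions
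\[
\ell_\omega(x)=\one_A(\omega)\big(f_\omega(y)+\ip{f'_\omega(y)}{x-y}\big),\qquad \Lambda(x)=z+p^{-1}\E\ell_\omega(x).
\]
Since $f_\omega$ is convex and nonnegative, $\ell_\omega\le f_\omega$. The \emph{gap} of the anchor is
\[
\Delta=\OPT-\Lambda(x^\star)=p^{-1}\E[f_\omega(x^\star)-\ell_\omega(x^\star)]\ge0 .
\]
Suppose $y=(w,z)$ and $A$ contains an upper set for $w$ of probability at least $p$. Then $\Pr[A\mid r]\ge\pi_p(r)$, so $\Lambda(y)\ge z+p^{-1}\E[\pi_p(L-z)]=\CVaR_\alpha(w)$. For such an anchor,
\begin{equation}\label{eq:anchor}
\ip{\nabla\Lambda}{y-x^\star}=\Lambda(y)-\Lambda(x^\star)\ge\CVaR_\alpha(w)-\OPT+\Delta .
\end{equation}

\paragraph{Step 3: One epoch.}
Set
\[
\eta=\epsilon/4,\quad \epsilon'=\epsilon/64,\quad j_*=\lceil\log_2\log_2(8/\epsilon)\rceil,\quad q=\min\{1,8j_*p\},\quad \rho=\bar q/p,\quad H=3\rho .
\]
Then $H=\tO(1)$. Choose $n=\tO(\sqrt d/\epsilon)$ with $CH\sqrt m\log(2n)\le n\epsilon'$. An epoch with parameter $\kappa$ and anchor $(y,A)$ proceeds as follows.
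\begin{enumerate}
\item Use Lemma~\ref{lem:tail}(b), with $X=f'_\omega(y)/\sqrt2$ and $\zeta=\epsilon'p/(q\sqrt{2m})$, to find $\hat g$ with $\|\hat g-\nabla\Lambda\|_2\le\epsilon'$.
\item For $t=1,\dots,n$, obtain $x_t=(w_t,z_t)$ from Lemma~\ref{lem:regret}. Let $A_t$ be the union of $A$ with an upper set for $w_t$ from Lemma~\ref{lem:var}(a). Draw $\omega$ from $A_t$ by Lemma~\ref{lem:sample}, and set
\[
v_t=\rho\big(f'_\omega(x_t)-\one_A(\omega)f'_\omega(y)\big),
\]
or $v_t=0$ if the outcome is $\bot$.
\item Return the anchor $(x_t,A_t)$ for a uniformly random $t$.
\end{enumerate}
We start from $A=\emptyset$ and run $j_*$ epochs. Each epoch adds at most $8p$ to $\Pr(A)$, so all the sets have probability at most $q$. Also $\|\hat g\|_2,\|v_t\|_2\le H$. We analyze the process in which every subroutine meets its specification exactly. It differs from the real process by at most $\eta$ in total variation.

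\paragraph{Step 4: Contraction of the gap.}
Let $\ell^t_\omega,\Lambda_t,\Delta_t$ belong to the anchor $(x_t,A_t)$, and condition on everything before the $t$th draw. Since $A\subseteq A_t$, we have $\E v_t=\nabla\Lambda_t-\nabla\Lambda$. By~\eqref{eq:anchor},
\[
\E\ip{\hat g+v_t}{x_t-x^\star}\ge\CVaR_\alpha(w_t)-\OPT+\Delta_t-3\epsilon' .
\]
For $\omega\in A_t$ we have $\ell_\omega^t(x_t)=f_\omega(x_t)\ge\ell_\omega(x_t)$. Therefore
\[
\ip{v_t}{x^\star-x_t}=\rho\big[(\ell^t_\omega-\ell_\omega)(x^\star)-(\ell^t_\omega-\ell_\omega)(x_t)\big]\le\rho\,(f_\omega-\ell_\omega)(x^\star).
\]
The right side is nonnegative, so $\E\ip{v_t}{x^\star-x_t}_+\le\Delta$. Insert both estimates into Lemma~\ref{lem:regret} and divide by $n$. The returned portfolio $w^+$ and gap $\Delta^+$ satisfy
\begin{equation}\label{eq:contract}
\E[\CVaR_\alpha(w^+)-\OPT+\Delta^+]\le\kappa\Delta+4\epsilon'/\kappa .
\end{equation}

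The initial gap is at most $\delta_0=2$. In epoch $j$ use $\kappa=2\sqrt{\epsilon'/\delta_{j-1}}$, where
\[
\delta_j=4\sqrt{\epsilon'\delta_{j-1}}=16\epsilon'(8/\epsilon)^{2^{-j}} .
\]
Then $\kappa\le1/2$. By induction, the unconditional expectation on the left of~\eqref{eq:contract} is at most $\delta_j$ after epoch $j$. Finally, $\delta_{j_*}\le\epsilon/2$, and failures add at most $2\eta=\epsilon/2$ to the expected excess risk.

\paragraph{Conclusion.}
The $j_*$ slope estimates cost $\tO(\tau\sqrt d/\epsilon+\tau^2d/(S\epsilon^2))$ queries, and each of the $j_*n$ inner steps costs $\tO(\tau)$. If $D=3$, all samples are plain draws and are made in the first layer, so there are at most $1+3j_*$ layers.

For the other term in~\eqref{eq:Q}, run one epoch with $A=\emptyset$, where $\hat g=\nabla\Lambda$ is known exactly. Choose the $x_t$ by projected online gradient descent on the vectors $\hat g+v_t$, which has regret $O(H\sqrt n)$~\cite{Zin}. By~\eqref{eq:anchor}, $n=\tO(1/\epsilon^2)$ steps suffice, and they cost $\tO(\tau/\epsilon^2)$ queries. \qed

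\subsection{Proof of Proposition~\ref{prop:lower} (Optimality)}\label{app:lower}

We reduce from sign recovery, as is usual for mean estimation and stochastic optimization~\cite{CHJ,SZ}, and give the tail scenarios random labels. Tracking how the state depends on the labels is in the spirit of Zhandry's recording method~\cite{Zhandry}. Step~3 extends the hybrid argument for parallel search~\cite{Zalka}.

We may assume that the algorithm respects the limits $D,S,T$ whatever outcomes it sees, and that every layer contains a query. Let $M\ge T$ be an integer. Throughout, $o(1)$ refers to $M\to\infty$ with the other parameters fixed, uniformly over circuits with at most $T$ queries.

\paragraph{Step 1: Hard instances.}
Put
\[
k=\min\{d-2,\lfloor(128\epsilon)^{-2}\rfloor\},\quad \gamma=64\epsilon\sqrt k\le\tfrac12,\quad \theta=\arcsin\sqrt p\le\tfrac\pi2\sqrt p,\quad \vartheta=\theta/\sqrt k .
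\]
Number the coordinates from $0$, with standard basis vectors $\mathbf e_j$. A \emph{type} is a pair $a=(j,\sigma)\in[k]\times\{\pm1\}$. The return vectors are $0$, encoded by $\ket0$, and
\[
r(a,i,l)=-\tfrac14(3\mathbf e_0+\sigma\mathbf e_j+u_{il}\mathbf e_{k+1}),\qquad i\in[M],\ l\in[M^2],
\]
where the $u_{il}\in[0,1]$ are fixed and distinct. Independently draw uniform signs $s\in\{\pm1\}^k$ and, for each type, uniform labels $h^a\in[M^2]^M$. Define
\[
\ket{h^a}=\frac1{\sqrt M}\sum_i\ket{r(a,i,h^a_i)},\qquad
\vartheta_a=\theta\sqrt{\frac{1+\gamma\sigma s_j}{2k}}\le\vartheta,\qquad
\ket\chi=\sum_a\vartheta_a\ket{h^a}.
\]
The oracle is $U=\exp(\ket\chi\!\bra0-\ket0\!\bra\chi)$. Since $\|\chi\|=\theta$, the state $U\ket0$ has nonnegative amplitudes, and $r\ne0$ with probability exactly $p$.

Let $\mathcal W$ consist of the $w$ with $w_0=1/2$, $\sum_{j=1}^kw_j^2\le1/4$ and all other coordinates zero. On $\mathcal W$, every nonzero return vector has loss $-w^\top r\ge1/4$. Hence
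\[
\CVaR_\alpha(w)=\frac38+\frac\gamma{4k}\sum_{j=1}^ks_jw_j,\qquad g_j(w)=\frac{\gamma s_j}{4k}\quad(j\in[k]).
\]
An $\epsilon$-accurate subgradient has the wrong sign in at most a fraction $16k\epsilon^2/\gamma^2=1/256$ of these coordinates. The minimizer has $w_j^\star=-s_j/(2\sqrt k)$, and the excess risk of $w$ is at least $\frac\gamma{4\sqrt k}\|w-w^\star\|_2^2$. This is at least $4\epsilon$ times the fraction of wrong signs. In both problems, therefore, the algorithm guesses $s_j$ for a uniform $j$ with error probability at most $3/8$.

Let $U^{(j)}$ be obtained from $U$ by multiplying $\vartheta_{(j,s_j)}$ by $\lambda=\sqrt{(1-\gamma)/(1+\gamma)}\ge1-\gamma$. This oracle does not depend on $s_j$, so with it the error probability is $1/2$. Let $\mathrm{TV}_{s,h,j}$ be the total variation distance between the algorithm's transcripts under $U$ and $U^{(j)}$. We have shown that
\begin{equation}\label{eq:tv}
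\E_{s,h,j}\,\mathrm{TV}_{s,h,j}\ge1/8 .
\end{equation}

\paragraph{Step 2: A bound from the size of a circuit.}
Fix $s$ and a circuit with layer widths $b_1,b_2,\dots$ and $n=\sum_lb_l$ queries. For a layer of width $b$ and a vector $v\perp\ket0$, put
\[
\mathsf C(v)=\sum_{l=1}^b\mathsf c_l\otimes(\ket v\!\bra0)_l,\qquad A_a=\vartheta_a\mathsf C(h^a)^\dagger,\qquad \mathsf G=\sum_a(A_a^\dagger-A_a).
\]
Here $\mathsf c_l=\mathrm{diag}(0,1,-1)$ acts on the control of the $l$th query. The layer equals $e^{\mathsf G}$, and we regard it as an evolution lasting unit time.

Let $\phi=\phi(t,h)$ be the state at time $t$. We view $\phi(t,\cdot)$ as an element of $L^2$ of the random labels, so norms of states are root mean squares over $h$. Define
\[
x_a=\int\|A_a\phi\|\,dt .
\]
We have $\|A_a\phi\|\le\vartheta\sum_l\|\bra{h^a}_l\phi\|$, and the vectors $\ket{h^a}$ are orthonormal. The inequalities of Bessel and Minkowski give
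\begin{equation}\label{eq:size}
\Big(\sum_ax_a^2\Big)^{1/2}\le\vartheta n .
\end{equation}

\paragraph{Step 3: A bound from its depth.}
For orthonormal vectors $e_1,\dots,e_N$ orthogonal to $\ket0$,
\begin{equation}\label{eq:ops}
\Big\|\sum_i\mathsf C(e_i)^\dagger\mathsf C(e_i)\Big\|\le Nb+b^2,\qquad
\Big\|\sum_i\mathsf C(e_i)\mathsf C(e_i)^\dagger\Big\|\le b^2 .
\end{equation}
To see this, expand over pairs of registers. Two distinct registers contribute a partial isometry such as $\sum_i\ket{0,e_i}\!\bra{e_i,0}$. A repeated register contributes $N\ket0\!\bra0$ in the first sum and a projection in the second. The controls have norm one.

Fix $a$ and let $\Sigma=\sum_l\sqrt{b_l}\le\sqrt{Dn}$. Let $\phi^{(i)}$ be the state obtained when $h_i^a$ is resampled independently. The resulting changes $\delta_i$ in $\chi$ are mutually orthogonal and have norm at most $\vartheta\sqrt{2/M}$. Duhamel's formula gives
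\[
\|\phi^{(i)}-\phi\|\le\int\|(\mathsf C(\delta_i)-\mathsf C(\delta_i)^\dagger)\phi\|\,dt .
\]
By Minkowski's inequality, \eqref{eq:ops} and $b_l\le M$, at all times
\begin{equation}\label{eq:infl}
\Big(\sum_i\|\phi^{(i)}-\phi\|^2\Big)^{1/2}\le\vartheta\sqrt{2/M}\sum_l\big(\sqrt{2Mb_l}+b_l\big)\le5\vartheta\Sigma .
\end{equation}
Now take $e_i=\ket{r(a,i,h^a_i)}$ and write
\[
\mathsf C(h^a)^\dagger\phi=\frac1{\sqrt M}\sum_i\mathsf C(e_i)^\dagger\phi^{(i)}+\frac1{\sqrt M}\sum_i\mathsf C(e_i)^\dagger(\phi-\phi^{(i)}).
\]
The vector $e_i$ is uniform among $M^2$ orthonormal vectors and is independent of $\phi^{(i)}$. The second bound in~\eqref{eq:ops} thus gives $\|\mathsf C(e_i)^\dagger\phi^{(i)}\|\le b/M$, so the first term has norm at most $b/\sqrt M$. By the first bound in~\eqref{eq:ops}, the map $(\xi_i)_i\mapsto\sum_i\mathsf C(e_i)^\dagger\xi_i$ has norm at most $\sqrt{2Mb}$. By~\eqref{eq:infl}, the second term therefore has norm at most $5\sqrt{2b}\,\vartheta\Sigma$. Integrating over time,
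\[
x_a\le8\vartheta^2Dn+o(1).
\]
Together with~\eqref{eq:size}, this yields
\begin{equation}\label{eq:xbar}
\Big(\frac1k\sum_jx_{(j,s_j)}^2\Big)^{1/2}\le\frac nk\min\{\theta,8\theta^2D\}+o(1)\le\frac{40n}{k\tau}+o(1).
\end{equation}

\paragraph{Step 4: Lowering one amplitude.}
Fix $j$, and write $a=(j,s_j)$, $A=A_a$ and $x=x_a$. Let $\psi$ and $\psi^{(j)}$ be the final states under $U$ and $U^{(j)}$. We show that
\begin{equation}\label{eq:dist}
\|\psi-\psi^{(j)}\|^2\le40\gamma^2x(1+x)+o(1).
\end{equation}

Obtain $\tilde h$ from $h$ by resampling each entry of $h^a$ independently with probability $1-\lambda$. The pair $(h,\tilde h)$ is exchangeable, so $(R\xi)(h)=\E[\xi(\tilde h)\mid h]$ defines a self-adjoint contraction on $L^2$. It fixes the initial state, and it commutes with the gates and with $\mathsf G_0=\mathsf G-(A^\dagger-A)$.

With $v=\ket{h^a}-\lambda\ket{\tilde h^a}$, we have
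\[
((AR-\lambda RA)\xi)(h)=\vartheta_a\,\E[\mathsf C(v)^\dagger\xi(\tilde h)\mid h].
\]
Given $\tilde h$, the mean of $v$ is $(1-\lambda)\E\ket{h^a}$, of norm at most $1/M$. Its covariance is block diagonal over $i$, with blocks of trace at most $1/M$. Thus $\E[\ket v\!\bra v\mid\tilde h]\preceq(2/M)I$. Jensen's inequality and a sum over the $b$ registers now give
\begin{equation}\label{eq:comm}
\|AR-\lambda RA\|=\|RA^\dagger-\lambda A^\dagger R\|\le\vartheta b\sqrt{2/M}=o(1).
\end{equation}

The generator under $U^{(j)}$ is $\mathsf G'=\mathsf G_0+\lambda(A^\dagger-A)$. By~\eqref{eq:comm}, $R\mathsf G-\mathsf G'R=-(1-\lambda^2)RA+o(1)$. Duhamel's formula gives
\begin{equation}\label{eq:first}
\|R\psi-\psi^{(j)}\|\le2\gamma x+o(1).
\end{equation}

Next let $y(t)=\|(I-R)\phi\|$. It starts at zero and is unchanged by the gates. During a layer, \eqref{eq:comm} gives $A(I-R)^2=(I-\lambda R)^2A+o(1)$, and hence
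\begin{align*}
\frac{d}{dt}y^2&=2\,\mathrm{Re}\ip{(I-R)^2\phi}{(A^\dagger-A)\phi}\\
&=2\,\mathrm{Re}\ip{A\phi}{[(I-\lambda R)^2-(I-R)^2]\phi}+o(1)
\ \le\ 2\gamma\|A\phi\|(2y+\gamma)+o(1).
\end{align*}
The last step holds because the bracket equals $2(1-\lambda)R(I-R)+(1-\lambda)^2R^2$. So $y_*=\max_ty$ satisfies $y_*^2\le2\gamma x(2y_*+\gamma)+o(1)$, and therefore $y_*^2\le16\gamma^2x^2+4\gamma^2x+o(1)$. Combining this with~\eqref{eq:first} proves~\eqref{eq:dist}.

For fixed $h$, let $Y_j(h)$ be the distance between $\psi(h)$ and $\psi^{(j)}(h)$, and let $Z(h)=k^{-1}\sum_jY_j(h)^2\le4$. By~\eqref{eq:xbar}, \eqref{eq:dist} and $\gamma^2=4096\epsilon^2k$,
\begin{equation}\label{eq:one}
\E_hZ\le\frac{C\epsilon^2n}\tau\Big(1+\frac n{k\tau}\Big)+o(1).
\end{equation}

\paragraph{Step 5: Adaptively chosen circuits.}
Earlier outcomes reveal information about $h$, so~\eqref{eq:one} does not apply directly to later circuits. We remove this dependence by concentration.

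Changing $l$ of the $2kM$ labels changes $\chi$, and hence each query, by at most $\vartheta\sqrt{2l/M}$ in norm. It therefore changes $Z$ by $O(T\sqrt{l/M})$. Apply (F3) to the set $\{Z\le2\E Z\}$ with distance $M^{3/4}$. For each fixed circuit,
\[
Z(h)\le2\E Z+O(TM^{-1/8})
\]
except with probability $2e^{-\sqrt M/(4k)}$. Call the circuit \emph{bad for $h$} if this inequality fails.

Let $N$ be the dimension of a query register with its control, so that $\log N=O(\log M)$ for fixed $d$. Consider the experiment in which every query is replaced by the completely depolarizing channel. That channel equals the true query followed by a uniformly random one of the $N^2$ Weyl operators, one of which is the identity. Hence every event is at most $N^{2T}$ times as likely under $U$ as in this experiment.

In the depolarized experiment, the at most $T$ chosen circuits are independent of $h$. So under $U$, a bad circuit is chosen with probability at most $2TN^{2T}e^{-\sqrt M/(4k)}=o(1)$. Summing~\eqref{eq:one} over the circuits of an execution under $U$ gives
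\begin{equation}\label{eq:B}
\E\sum_{\rm circuits}Y_j^2\le\mathcal B+o(1),\qquad
\mathcal B=\frac{2C\epsilon^2T}\tau\Big(1+\frac{\min\{S,T\}}{k\tau}\Big).
\end{equation}
The expectation is over $s$, $h$, $j$ and the execution.

\paragraph{Step 6: From states to transcripts.}
Fix $s,h,j$. Stop the algorithm just before a circuit would raise the running sum of $Y_j^2$ above $1/256$. The outcome laws $P,P'$ of a single circuit under the two oracles have affinity
\[
\sum_o\sqrt{P(o)P'(o)}\ge|\braket{\psi(h)|\psi^{(j)}(h)}|\ge1-Y_j^2/2 .
\]
Backward induction on the tree of outcomes, using $(1-u)(1-v)\ge1-u-v$, shows that the stopped transcripts have affinity at least $1-1/512$. Their total variation distance is therefore at most $1/16$. Removing the stopping rule adds at most the probability of stopping under $U$. By Markov's inequality and~\eqref{eq:B},
\[
\E\,\mathrm{TV}_{s,h,j}\le\tfrac1{16}+256\mathcal B+o(1).
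\]

\paragraph{Conclusion.}
Let $M\to\infty$ and compare with~\eqref{eq:tv}. This gives $\mathcal B\ge2^{-12}$. Hence either $T=\Omega(\tau/\epsilon^2)$ or $T\min\{S,T\}=\Omega(k\tau^2/\epsilon^2)$. In the second case,
\[
T=\Omega\Big(\frac{\tau\sqrt k}\epsilon+\frac{\tau^2k}{S\epsilon^2}\Big).
\]
If $k=d-2$, then $k\ge d/3$ and this is the second term of~\eqref{eq:Q}. Otherwise $k=\Omega(1/\epsilon^2)$, and again $T=\Omega(\tau/\epsilon^2)$. In every case $T=\Omega(Q)$. \qed

\section{Resource Analysis: Width and Classical Work}

\subsection{Width}
Our depth bounds count layers of queries, and the shallow circuits are wide. For $D=3$ and $S=\infty$, a circuit that estimates a slope holds $\tO(\sqrt d/(p\epsilon))$ scenario registers and a direction register of $O(d\Gamma)$ qubits. When $d$ is polynomially smaller than $1/\epsilon^2$, Proposition~\ref{prop:lower} shows that this many scenario registers are necessary, up to logarithmic factors, for the optimal query count at constant depth. The remaining gates compute losses and subgradients, compare against $O(\log\log(8/\epsilon))$ thresholds, and perform rotations, reflections and Fourier transforms.

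\subsection{Classical work}
Between quantum stages, the minimizer sequentially computes $\tO(\sqrt d/\epsilon)$ means of explicit log-concave densities. This uses no queries. In Lemma~\ref{lem:regret}, it suffices to take $x_t\in\mathcal X$ within $1/n$ of the mean. Doing so changes $\phi_t$ by at most $3H/n$ everywhere and adds at most $3H$ to the regret. Such approximations can be computed in polynomial time by log-concave sampling~\cite{LV}, under the usual membership-oracle assumptions on $\mathcal W$.

\end{document}
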